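# On Short Proofs of Two Theorems on Best Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two principal results of Georgieva and Hofreither on best approximation of a real matrix by matrices of lower rank. The first is a formula for the error in the elementwise $(p,q)$-norms, $1\le p,q\le\infty$. We obtain it from Hölder's inequality and one least-squares problem. The second determines the error of rank $k-1$ approximation in the maximum norm, up to a factor $k^2$, as a quotient of maximal minors. We show that both of its bounds follow from a single step, namely a column operation followed by expansion along that column. Neither proof needs an auxiliary lemma. Examples show that the constants in the second result cannot be improved.

## 1 Introduction

We are concerned with the distance from a real matrix to the set of matrices of at most a given rank. In the Frobenius norm, this distance can be read off from the singular values [3]. Other elementwise norms were studied by Pinkus [8] and by Georgieva and Hofreither [4]. The latter paper has two principal results: a formula for the distance which extends one of Pinkus [4, Theorem 1], and two-sided bounds for the maximum norm in terms of submatrices of maximal volume [4, Theorem 5]. We prove both at full strength.

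The bounds are closely related to work of Babaev [1] and Schneider [10] on functions and of Goreinov and Tyrtyshnikov [5, 6] on matrices. In [4], the lower bound is deduced through four lemmas from the distance formula, which itself rests on the duality theorem of best approximation. The upper bound needs a fifth lemma. Ullrich [12] recently proved a stronger lower bound by a short argument with singular values. Both approaches invert a submatrix of maximal volume and estimate a norm of the inverse.

The main simplification in this note concerns these bounds. Add to one column of a square submatrix a combination of the other columns, and expand the determinant along the result. A combination which makes all entries of the column small gives the lower bound. A combination which makes all but one of them zero gives the upper bound. No duality, operator norms, singular values or formula for the inverse are needed.

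For the distance formula, the gain is more modest. We treat the rows separately, as in [4], but replace the duality theorem by a few lines of calculus which cover all exponents at once.

The note is organized as follows. Section 2 fixes the notation and proves the distance formula. Section 3 writes down a best approximation when the rank drops by one. Section 4 proves the maximal volume bounds and uses none of the preceding results. Section 5 examines the constants. The remarks after the proofs identify the earlier ideas on which they draw.

## 2 Approximation in elementwise norms

### 2.1 Setting

For $A\in\mathbb R^{m\times n}$ with rows $a_1,\dots,a_m$ and for $p,q\in[1,\infty]$, put
$$
|A|_{p,q}:=\big\|(\|a_i\|_q)_{i=1}^m\big\|_p,\qquad
E^k_{p,q}(A):=\inf_{\operatorname{rank}G\le k}|A-G|_{p,q}.
$$
For $p=q=\infty$ we write $|A|_{\max}$ and $E^k_{\max}(A)$.

Let $1/q+1/q'=1$. We use Hölder's inequality together with its case of equality: for each $h\in\mathbb R^n$ there is a vector $z(h)$ with
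$$
\|z(h)\|_q=1,\qquad h\cdot z(h)=\|h\|_{q'}. \tag{1}
$$
For $h=0$, any unit vector will do. Otherwise, choose $s_j\in\{-1,1\}$ with $s_jh_j=|h_j|$. For $1<q<\infty$, take $z_j=s_j(|h_j|/\|h\|_{q'})^{q'-1}$. For $q=\infty$, take $z=s$. For $q=1$, keep $s_j$ at one index where $|h_j|$ is largest and set the other entries to zero.

### 2.2 A formula for the best approximation error

The following is [4, Theorem 1], without the assumption made there that $A$ has rank $n$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$, $p,q\in[1,\infty]$ and $k\in\{0,\dots,n\}$. For a subspace $U\subset\mathbb R^n$, let*
$$
\mu_i(U):=\max\{|h\cdot a_i| : h\in U,\ \|h\|_{q'}\le1\}.
$$
*Then*
$$
E^k_{p,q}(A)=\inf_{\dim U=n-k}\big\|(\mu_i(U))_{i=1}^m\big\|_p. \tag{2}
$$
*In particular,*
$$
E^{n-1}_{p,q}(A)=\min_{h\ne0}\frac{\|Ah\|_p}{\|h\|_{q'}}. \tag{3}
$$

For $U\neq\{0\}$, one may equally maximize over $\|h\|_{q'}=1$, as is done in [4].

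*Proof.* A matrix $G$ of rank at most $k$, with rows $g_i$, vanishes on some subspace $U$ of dimension $n-k$. For $h\in U$ we have $h\cdot a_i=h\cdot(a_i-g_i)$, so Hölder's inequality gives $\mu_i(U)\le\|a_i-g_i\|_q$. This proves "$\ge$" in (2).

Conversely, let $\dim U=n-k$ and let $P$ be the orthogonal projector onto $U$. Fix $i$. Choose $e$ in the compact ball $\{\|e\|_q\le\mu_i(U)\}$ so that $h:=P(a_i-e)$ has the least Euclidean length. The point $w:=\mu_i(U)\,z(h)$ lies in the same ball, and $h\cdot w=\mu_i(U)\|h\|_{q'}\ge h\cdot a_i$ because $h\in U$. Moving $e$ towards $w$ cannot shorten $h$, so
$$
0\le\frac12\,\frac{d}{dt}\Big|_{t=0}\|h+tP(e-w)\|_2^2
=h\cdot(e-w)\le h\cdot(e-a_i)=-\|h\|_2^2 .
$$
Hence $h=0$. Thus $g_i:=a_i-e$ lies in the $k$-dimensional space $U^\perp$, and $\|a_i-g_i\|_q\le\mu_i(U)$. The matrix with rows $g_i$ proves "$\le$" in (2).

For $k=n-1$, the space $U$ is spanned by a vector $h$ with $\|h\|_{q'}=1$, and $\mu_i(U)=|(Ah)_i|$. This gives (3), where the minimum exists by compactness. $\square$

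*Remark 1.* The reduction to rows is from [4], and (3) is due to Pinkus [8, Corollary 2.3]. The second paragraph adapts the classical nearest-point proof of the separation theorem for convex sets. It takes the place of the duality results [4, Theorem 2 and Corollary 1], the first of which is quoted there without proof.

## 3 Reducing the rank by one

For $k=n-1$, even the least-squares step can be skipped. If $h$ minimizes the quotient in (3) and $\|h\|_{q'}=1$, then by (1) the matrix
$$
G:=A-(Ah)\,z(h)^\top \tag{4}
$$
satisfies $Gh=0$ and $|A-G|_{p,q}=\|Ah\|_p$. It is therefore a best approximation. The properties of the error matrix found in [4, Theorem 4] can be read off from this formula.

**Corollary 1.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, $p\in\{1,\infty\}$ and $q\in[1,\infty]$. There is a best approximation $G$ of rank $n-1$ in the norm $|\cdot|_{p,q}$ such that:*

- *if $p=1$, only one row of $A-G$ is nonzero;*
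- *if $p=\infty$, all rows of $A-G$ have the same $\ell_q$-norm;*
- *if $p=q=\infty$, all entries of $A-G$ have the same modulus, namely*
$$
E^{n-1}_{\max}(A)=\Big(\max_{y\in\{-1,1\}^n}\|A^{-1}y\|_1\Big)^{-1}. \tag{5}
$$

*Proof.* With $y=Ah$, the reciprocal of (3) is the maximum of the convex function $\|A^{-1}y\|_{q'}$ on the polytope $\|y\|_p\le1$. This maximum is attained at a vertex, which gives (5). It also allows us to take $Ah$ in (4) proportional to a coordinate vector if $p=1$, and to a vector of signs if $p=\infty$. For $q=\infty$, the vector $z(h)$ consists of signs as well. The three claims now follow from (4). Finally, $G$ is singular and differs from $A$ by a matrix of rank one, so its rank is $n-1$. $\square$

*Remark 2.* The correction (4) is the standard one from the Gastinel–Kahan theorem on the distance to singularity [7]. For (5), see also Poljak and Rohn [9] and [2, eq. (12)].

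## 4 Uniform approximation with arbitrary rank

### 4.1 A column operation

Let $A_{I,J}$ be the submatrix of $A\in\mathbb R^{m\times n}$ with row set $I$ and column set $J$. Let $V_k$ be the largest modulus of a $k\times k$ minor of $A$, the *maximal volume* of order $k$. The empty determinant is $1$, so that $V_0=1$. As in [4], put
$$
\beta_k(A):=V_k/V_{k-1},
$$
with $\beta_k(A):=0$ if $V_{k-1}=0$.

Let $B$ be a $k\times k$ matrix, and let $x\in\mathbb R^k$ have an entry $x_s=1$. Replacing column $s$ of $B$ by $Bx$ leaves the determinant unchanged. Expansion along this column gives
$$
\det B=\sum_{r=1}^k(-1)^{r+s}\,(Bx)_r\,\det B(r,s), \tag{6}
$$
where $B(r,s)$ is $B$ without row $r$ and column $s$.

### 4.2 The maximal volume bounds

The following is [4, Theorem 5]. Its two inequalities correspond to two choices of $x$ in (6).

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ and $1\le k\le\min\{m,n\}$. Then*
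$$
\frac{\beta_k(A)}{k^2}\le E^{k-1}_{\max}(A)\le\beta_k(A).
$$

*Proof.* If $V_{k-1}=0$, then $\operatorname{rank}A<k-1$ and all three terms vanish. So let $V_{k-1}>0$.

*Lower bound.* Let $\operatorname{rank}G<k$, and let $B=A_{I,J}$ be a $k\times k$ submatrix with $|\det B|=V_k$. Take $x\ne0$ with $G_{I,J}\,x=0$ and divide it by an entry of largest modulus, so that $x_s=1=\|x\|_\infty$ for some $s$. Every entry of $Bx=(A-G)_{I,J}\,x$ has modulus at most $k|A-G|_{\max}$. Hence (6) gives
$$
V_k\le k\cdot k|A-G|_{\max}\cdot V_{k-1}.
$$

*Upper bound.* Now let $|I|=|J|=k-1$ with $|\det A_{I,J}|=V_{k-1}>0$. For each $j$, exactly one linear combination of the columns $J$ of $A$ agrees with column $j$ of $A$ in the rows $I$. Take it as column $j$ of $G$. Then $\operatorname{rank}G\le k-1$, and $A-G$ vanishes in the rows $I$ and in the columns $J$.

For $i\notin I$ and $j\notin J$, let $B=A_{I\cup\{i\},J\cup\{j\}}$. By construction, column $j$ of $A-G$, restricted to the rows $I\cup\{i\}$, has the form $Bx$ with coefficient $1$ at column $j$. It vanishes in the rows $I$, so a single term remains in (6):
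$$
|a_{ij}-g_{ij}|\,V_{k-1}=|\det B|\le V_k. \qquad\square
$$

*Remark 3.* The matrix $G$ in the second part is the maximal volume skeleton approximation of Goreinov and Tyrtyshnikov [5], and the last equality is the known expression for its error; see [10] and [4, Lemma 4]. Together, the two parts also prove the estimate $|A-G|_{\max}\le k^2E^{k-1}_{\max}(A)$ of [6, 10].

*Remark 4.* Reduced to its essentials, the proof of the lower bound in [4] is the chain
$$
E^{k-1}_{\max}(A)\ \ge\ E^{k-1}_{\max}(B)\ \ge\ \frac1{\|B^{-1}\|_{\ell_\infty\to\ell_1}}\ \ge\ \frac1{|B^{-1}|_{1,1}}\ \ge\ \frac{\beta_k(A)}{k^2}
$$
for a nonsingular $B$ of maximal volume. It combines a bound for the distance to singularity, a comparison of matrix norms and the cofactor formula for $B^{-1}$. The proof in [12] uses singular values and the Frobenius norm of $B^{-1}$ instead, and thereby obtains a stronger statement about Hilbert numbers, which we do not claim. The idea of bounding cofactors by the maximal volume goes back to [5] and is used in our proof too.

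For nonsingular $B$, identity (6) amounts to one row of $x=B^{-1}(Bx)$. The saving comes from two observations. This one row suffices once $x$ is normalized by its largest entry, and the same identity also yields the upper bound. The normalization is borrowed from the usual proof that strictly diagonally dominant matrices are nonsingular [11]. Our comparison is with the proofs in [4, 12]; for the content of [1, 5, 6, 10] we rely on the accounts given in those two papers.

## 5 The constants in the bounds

Two families of $k\times k$ matrices show that neither constant in Theorem 2 can be improved, for any $k\ge 1$.

**Example 1.** Let $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^k$, $t>0$ and $A=(k+t)\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$. Multiplying out and using the cofactor formula, we find
$$
A^{-1}=\frac{t\,\mathrm{Id}+\mathbf 1\mathbf 1^\top}{t(k+t)},\qquad
\beta_k(A)=\frac1{|A^{-1}|_{\max}}=\frac{t(k+t)}{1+t}.
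$$
Since $A\mathbf 1=t\mathbf 1$, the matrix $A-\frac tk\mathbf 1\mathbf 1^\top$ is singular, so $E^{k-1}_{\max}(A)\le t/k$. Therefore
$$
\frac{\beta_k(A)}{E^{k-1}_{\max}(A)}\ge\frac{k(k+t)}{1+t}\longrightarrow k^2\qquad(t\to0).
$$
This is a variant of an example of Ullrich [12, Theorem 3], in which $A^{-1}=\mathbf 1\mathbf 1^\top-2\,\mathrm{Id}$ and the quotient equals $k(k-2)$ for $k\ge4$.

**Example 2.** Let $A=\operatorname{diag}(1,\dots,1,t)$ with $0<t\le1$. Then $\beta_k(A)=t$, while (5) gives
$$
E^{k-1}_{\max}(A)=\frac{t}{1+(k-1)t}.
$$
The quotient of the two tends to $1$ as $t\to0$.
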